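\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{theorem*}{Theorem}

\begin{document}

\title{Symmetry gives a short proof of a corrected sawtooth bound on positional information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A row of noisy cells that is instructed only at its ends must rely on correlations to carry the instruction inward. How much can the fate of a cell then reveal about its position? Romeo \emph{et al.}\ proposed that short-range correlated systems do no better than a linear ``sawtooth'' profile. We prove this bound in three short steps that treat any number of fates and any source strength at once. We assume that the sources reweight the two end fates, that the system is symmetric, that its source-free pair correlation is an exponential or a mixture of exponentials, and that no third fate holds a majority between the sources. These conditions hold for ferromagnetic Ising and Potts rings with equally spaced sources of equal strength. Our correlation hypothesis replaces the original one, an exponential upper envelope, under which we show that the bound is false.
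\end{abstract}

\maketitle

\section{Introduction}

Cells in an embryo, like the components of a self-assembling device, have to adopt states suited to their location~\cite{wolpert}. Their success is measured by the positional information $\mathrm{PI}$, the mutual information between the position of a randomly chosen cell and its fate~\cite{dubuis}. This quantity has been computed for Ising models of gene expression~\cite{hillenbrand} and for boundary-driven lattice gases~\cite{singh,berx}. In the symmetric exclusion process, whose density profile is linear, its maximum for a large system is about $0.28$ bits~\cite{singh,berx}.

Romeo \emph{et al.}~\cite{romeo} proposed that the same number limits a broad class of systems. Their main theorem concerns $N$ sites in one dimension, with $Z$ possible fates, sources at the boundaries, and exponential or sub-exponential correlations. It asserts that
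\begin{subequations}\label{eq:bound}
\begin{equation}
\mathrm{PI}\le \Pi_N^Z ,
\end{equation}
where
\begin{equation}
\Pi_N^Z=\log_2 Z+\frac{2}{N}\sum_{i=0}^{N-1}\frac{i}{N-1}\log_2\frac{i}{N-1}.
\end{equation}
\end{subequations}
For large $N$ this tends to $\Pi_\infty^Z=\log_2Z-1/(2\ln2)$. Their argument, the only one we know of, optimizes over systems. It passes to symmetric, perfectly pinned sources, identifies the profile with a correlator, compares that correlator with a chord, and reduces $Z>2$ to $Z=2$ separately.

Here we ask whether Eq.~\eqref{eq:bound} can be read directly off the pair correlation. We find that symmetry determines the contrast between two competing fates up to a constant factor. The bound then follows from the convexity of $\sinh$, with no optimization and no separate reduction for $Z>2$.

The statement needs one correction. In Ref.~\cite{romeo}, short range is formalized as an envelope, $\langle s_is_{i+k}\rangle\le e^{-|k|/\xi}$ for some $\xi$. \emph{In that literal form the theorem is false, so it is not what we prove.} A function lying below a convex function need not lie below its own chord. We instead take ``exponential or sub-exponential'' to describe the correlation function itself, which we require to be an exponential or a mixture of exponentials. We also state as hypotheses two properties that Ref.~\cite{romeo} adopts along the way: symmetry and, in a weaker form, the absence of third fates between two sources.

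We define the setting in Sec.~\ref{sec:setting}. Section~\ref{sec:main} contains the proof and its application to the Ising and Potts rings of Ref.~\cite{romeo}, and Sec.~\ref{sec:counter} contains the counterexamples. For open chains with $Z\neq3$, Appendix~\ref{app:sources} extends the bound to arbitrary boundary weights.

\section{Quantifying patterns driven by boundary sources}
\label{sec:setting}

\subsection{Positional information}

Label the sites $i=0,\dots,L$, with $N=L+1\ge2$, and let $p_i(z)$ be the probability that the fate $s_i$ equals $z\in\{1,\dots,Z\}$. We write $S$ for the Shannon entropy in bits and $H(t)=-t\log_2t-(1-t)\log_2(1-t)$. With $\bar p=N^{-1}\sum_ip_i$,
\begin{equation}
\mathrm{PI}=S(\bar p)-\frac1N\sum_{i=0}^LS(p_i),
\end{equation}
whereas
\begin{equation}
\Pi_N^Z=\log_2Z-\frac1N\sum_{i=0}^LH(i/L).
\end{equation}
Since $S(\bar p)\le\log_2Z$, Eq.~\eqref{eq:bound} follows as soon as
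\begin{equation}
S(p_i)\ge H(i/L)\qquad\text{for every } i.
\label{eq:local}
\end{equation}

\subsection{Bulk and sources}

Let $\mu$ be the distribution of $(s_0,\dots,s_L)$ without sources. It need not be Markovian. The sources multiply it by a weight $W\ge0$ on the two end fates, so that the $p_i$ are the marginals of
\begin{equation}
P(s)=\mu(s)\,W(s_0,s_L)/\langle W\rangle_\mu .
\label{eq:P}
\end{equation}
The basic examples are opposing fields, $W(x,y)=e^{h(\delta_{x,a}+\delta_{y,b})}$, and pinned ends, $W(x,y)=\delta_{x,a}\delta_{y,b}$, where $a\ne b$ are the two fates promoted by the sources. We assume the following.
\begin{enumerate}
\item[\textbf{A1}] \emph{Symmetry.} The distribution $\mu$ is invariant under all permutations of the fates. The sources are mirror images: $W(x,y)=W(\pi y,\pi x)$ for some permutation $\pi$ that exchanges $a$ and $b$.
\item[\textbf{A2}] \emph{Exponential or sub-exponential correlations.} We have $\mu(s_i=s_j)=\frac1Z+(1-\frac1Z)\,C(|i-j|)$ with
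\begin{equation}
C(k)=\int e^{-k/\xi}\,\mathrm{d}\nu(\xi)
\label{eq:C}
\end{equation}
for a probability measure $\nu$. The values $\xi=0,\infty$ are allowed as limits.
\item[\textbf{A3}] \emph{No third fate holds a majority.} For all $i$ and all $z\notin\{a,b\}$, $p_i(z)\le1/2$.
\end{enumerate}

For spins $s_i=\pm1$, $C$ is the usual correlator $\langle s_is_j\rangle_\mu$. Besides pure exponentials, Eq.~\eqref{eq:C} includes the stretched exponentials $e^{-(k/\xi)^\alpha}$ with $0<\alpha<1$~\cite{pollard} and, by Euler's Gamma integral, the power laws $(1+k/\xi)^{-\alpha}$ with $\alpha>0$.

Condition \textbf{A3} is empty for $Z=2$. For opposing fields or pinned ends it is also automatic when $Z\ge4$, because the $Z-2$ remaining fates are equally likely.

\section{Exponential correlations limit positional information}
\label{sec:main}

\begin{theorem*}
Under \textbf{A1}--\textbf{A3}, Eq.~\eqref{eq:local} holds at every site. Hence $\mathrm{PI}\le\Pi_N^Z$.
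\end{theorem*}

\subsection{Proof of the bound}

Put $t=i/L$ and consider the contrast $m_i=p_i(a)-p_i(b)$.

\emph{Step 1: symmetry fixes the contrast.} We have $m_i=\langle f(s_0,s_i,s_L)\rangle_\mu/\langle W\rangle_\mu$, where
\[
f(x,z,y)=W(x,y)\,(\delta_{z,a}-\delta_{z,b}).
\]
By \textbf{A1} we may replace $f$ by its average $\bar f$ over all permutations of the fates. This average depends only on which of its three arguments coincide. It is odd under $x\leftrightarrow y$, because $f(\pi y,\pi z,\pi x)=-f(x,z,y)$. The exchange $x\leftrightarrow y$ swaps the coincidence patterns $z=x\ne y$ and $z=y\ne x$ and fixes the other three. Thus $\bar f$ is a multiple of $\delta_{z,x}-\delta_{z,y}$, and
\begin{equation}
m_i=K\,[C(i)-C(L-i)]
\label{eq:contrast}
\end{equation}
with $K$ independent of $i$.

\emph{Step 2: the contrast is at most linear.} For a single exponential,
\[
e^{-i/\xi}-e^{-(L-i)/\xi}=2e^{-L/(2\xi)}\sinh\frac{(1-2t)L}{2\xi}.
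\]
Convexity gives $|\sinh(uv)|\le|u|\sinh v$ for $|u|\le1$ and $v\ge0$. Taking $u=1-2t$ and integrating over $\nu$, we find $|C(i)-C(L-i)|\le|1-2t|\,[C(0)-C(L)]$. Therefore
\begin{equation}
|m_i|\le|1-2t|\,|m_0|\le|1-2t| .
\label{eq:linear}
\end{equation}

\emph{Step 3: a small contrast forces a large entropy.} Since $p_i(a)+p_i(b)\le1$, each of these two probabilities is at most $(1+|m_i|)/2\le\max(t,1-t)$. With \textbf{A3}, the largest probability $q=\max_zp_i(z)$ thus obeys $q\le\max(t,1-t)$. If $q\le1/2$, then $S(p_i)\ge-\log_2q\ge1\ge H(t)$. If $q>1/2$, merging all other fates into one gives $S(p_i)\ge H(q)\ge H(t)$. \hfill$\square$

\medskip
The comparison with a linear profile is the idea of Ref.~\cite{romeo}. For two fates in opposing fields, Eq.~\eqref{eq:contrast} also follows from the standard identity $e^{hs}\propto1+s\tanh h$. The averaging in Step~1 is what allows all $Z$ and all source strengths to be handled together.

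Step~3 uses only Eq.~\eqref{eq:linear} and \textbf{A3}. It therefore also covers the profiles for which the chord argument of Ref.~\cite{romeo} is valid, in or out of equilibrium. Those profiles have no third fate, and $|m|$ is convex on each half of the interval and zero at its midpoint, which gives $|m_i|\le|1-2t|$ at once.

\subsection{Ising and Potts rings}
\label{sec:rings}

Consider a ring of $N=ZM$ sites, $M\ge2$, with one source for each fate:
\begin{equation}
P(s)\propto\exp\Big(J\sum_{i=1}^N\delta_{s_i,s_{i+1}}+h\sum_{z=1}^Z\delta_{s_{zM},z}\Big),
\end{equation}
where $J,h\ge0$. The Ising ring is the case $Z=2$. We check the hypotheses on the arc of $L=M$ bonds between neighboring sources $a$ and $b$.

Let $\mu$ be the open Potts chain on this arc, and let $W$ collect the two end fields and the sum over the rest of the ring. Reflecting the ring about the middle of the arc permutes the sources, which supplies the permutation $\pi$ in \textbf{A1}.

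Under $\mu$, each site copies its left neighbor with probability $\lambda=(e^J-1)/(e^J+Z-1)$ and otherwise draws a uniform fate. Hence $C(k)=\lambda^k$, which is \textbf{A2}.

For \textbf{A3}, expand each bond of the ring as $e^{J\delta}=1+(e^J-1)\delta$, following Fortuin and Kasteleyn~\cite{fk}. Each term divides the ring into connected clusters of equal fate. A cluster takes the fate $z$ with weight $e^h$ if it contains source $z$, and with weight $1$ otherwise. A cluster that meets our arc can reach a third source $z$ only through source $a$ or $b$. The weight of $z$ is thus always matched or exceeded by that of $a$ or $b$, so $p_i(z)\le1/2$.

Summing Eq.~\eqref{eq:local} over the $Z$ arcs, with each source counted once, yields
\begin{equation}
\mathrm{PI}\le\log_2Z-\frac1M\sum_{i=0}^{M}H(i/M)\le\Pi_M^Z .
\label{eq:ring}
\end{equation}
The last quantity is the ring bound of Ref.~\cite{romeo}, and the second inequality is checked in Appendix~\ref{app:size}. The first inequality is sharp. As $h\to\infty$ and then $J\to\infty$, each arc contains a single, uniformly placed domain wall, and Eq.~\eqref{eq:local} becomes an equality.

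On a ring the subscript $M$ cannot in general be replaced by the total size $N$. For $Z=3$ and $M=2$, the sharp value $\log_23-1/2$ exceeds $\Pi_6^3\approx\log_23-0.56$.

\section{An exponential envelope does not imply the bound}
\label{sec:counter}

\subsection{Finite-range correlations can beat the sawtooth}

Choose an integer $\ell$ with $L/2<\ell<L$. Cut the integer line into blocks of $\ell$ sites with a uniformly random offset, and give each block an independent fair sign. This distribution is translation invariant and symmetric, and
\begin{equation}
C(k)=\max(1-k/\ell,\,0)\le e^{-k/\ell}.
\end{equation}
Pin $s_0=+1$ and $s_L=-1$. Step~1 did not use the form \eqref{eq:C}, so Eq.~\eqref{eq:contrast} holds, with $K=1$ because $m_0=1$ and $C(L)=0$. For $0<i<L/2$,
\begin{equation}
m_i=\min\Big(1-\frac i\ell,\ \frac{L-2i}{\ell}\Big)>1-\frac{2i}{L},
\end{equation}
and so $S(p_i)<H(i/L)$. Since $m_{L-i}=-m_i$, we have $S(\bar p)=1$. Therefore $\mathrm{PI}>\Pi_N^2$, and such an example exists for every $N\ge4$.

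The violation persists in large systems. As $L\to\infty$ with $\ell/L\to3/4$, integrating this profile gives $\mathrm{PI}\approx0.36$ bits, against $\Pi_\infty^2\approx0.28$ bits. Two independent copies joined at their pinned sites form a ring with the same limit.

The envelope also holds when it is measured with the sources present. Sites $0$ and $L$ always lie in different blocks, so pinning does not bias the offset, and sites in different blocks still disagree with probability at least $1/2$. Hence $\langle s_is_{i+k}\rangle_P\le C(k)$. For the signals $n_i=(1+s_i)/2\in\{0,1\}$ used in the proof of Ref.~\cite{romeo}, this gives
\[
\langle n_in_{i+k}\rangle_P\le\frac{1+C(k)}2\le1-\frac{k}{2L}\le e^{-k/(2L)}.
\]

A length $\xi$ at least of the order of the system size is unavoidable in that convention. If $\phi$ is the mean fraction of sites with $n_i=1$, the envelope implies
\[
\phi^2\le\frac1{N^2}\sum_{i,j}\langle n_in_j\rangle_P\le\frac{1+2\xi}{N}.
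\]
A symmetric pattern has $\phi=1/2$ and so needs $\xi\ge(N-4)/8$. If $\xi$ is instead held fixed as $N$ grows, then $\mathrm{PI}\le H(\phi)\to0$, and the bound eventually holds for a trivial reason.

\subsection{A third fate can beat the sawtooth}

Condition \textbf{A3} cannot be dropped for $Z=3$. Take $N=3$ and let $\mu$ be uniform on the triples with $s_0+s_1+s_2\equiv0\pmod 3$, that is, those whose entries are all equal or all distinct. This distribution is symmetric and pairwise independent, so \textbf{A2} holds with $\xi=0$. Pinning the ends to different fates forces the third fate in the middle. Then $\mathrm{PI}=\log_23$, while $\Pi_3^3=\log_23-1/3$.

\section{Conclusion}

Under \textbf{A1}--\textbf{A3}, the sawtooth bound follows from one symmetry identity, the convexity of $\sinh$, and an elementary entropy estimate. The proof shows that the shape of the correlation function matters more than its range. A symmetric binary chain with correlation $(1+k/\xi)^{-\alpha}$ obeys the bound, while one with strictly finite-range correlations can violate it. We make no claim about the diffusive Ising or Landau-Ginzburg dynamics of Ref.~\cite{romeo}, whose fate distributions we have not shown to be of the form \eqref{eq:P}.

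\appendix

\section{Dependence on system size}
\label{app:size}

Let $A_L=\sum_{i=0}^LH(i/L)$, so that $\Pi_{L+1}^Z=\log_2Z-A_L/(L+1)$. For $L\ge2$, apply the concavity of $H$ to
\[
\frac iL=\frac iL\cdot\frac{i-1}{L-1}+\Big(1-\frac iL\Big)\frac{i}{L-1},
\]
omit the terms of zero weight, and sum over $i$. Each value $H(j/(L-1))$ receives total weight $(L+1)/L$, so $A_L/(L+1)\ge A_{L-1}/L$.

Thus $\Pi_N^Z$ is nonincreasing in $N$, and its limit is $\log_2Z-\int_0^1H=\Pi_\infty^Z$. In particular $A_M\ge A_{M-1}$, which is the second inequality in Eq.~\eqref{eq:ring}.

\section{Extension to arbitrary boundary sources}
\label{app:sources}

Suppose that $\mu$ is invariant under permutations of the fates and satisfies \textbf{A2}. For $Z=3$ only, suppose also that, conditionally on $(s_0,s_L)$, any fate absent from both ends has probability at most $1/3$ at each site. We show that $\mathrm{PI}\le\Pi_N^Z$ on the open chain for \emph{every} weight $W$, including unequal sources and a single source.

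For a fixed input distribution, mutual information is convex in the conditional distribution of the output~\cite[Theorem~2.7.4]{cover}. So $\mathrm{PI}$ is a convex function of the profile $(p_i)$. Since $P$ is a mixture of the pinned distributions $\mu(\,\cdot\,|\,s_0=a,s_L=b)$, it suffices to treat those. For $a\ne b$ the theorem applies, so let $a=b$.

For $Z\ge3$, all fates other than $a$ are equally likely at each site, so $\mathrm{PI}$ equals the information carried by the single bit $\delta_{s_i,a}$. If $Z\ge4$, this gives $\mathrm{PI}\le1\le\log_2Z-1\le\Pi_N^Z$. If $Z=3$, then $p_i(a)\ge1/3$. The profile of the bit is then a mixture in which a constant profile has weight $1/3$, and convexity gives $\mathrm{PI}\le2/3<\Pi_\infty^3\le\Pi_N^3$.

For $Z=2$, take $s_i=\pm1$ and $W=(1+s_0)(1+s_L)$. Odd moments of $\mu$ vanish, so
\[
\langle s_i\rangle_P=\frac{C(i)+C(L-i)}{1+C(L)} .
\]
As a function of real $i\in[0,L]$, the right side is convex, nonnegative, symmetric about $L/2$, and equal to $1$ at both ends. Calling its midpoint value $r$, we can write
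\[
\langle s_i\rangle_P=r+(1-r)c_i,\qquad 0\le c_i\le|1-2i/L| .
\]
The profile is therefore a mixture of a constant profile, which carries no information, and the profile with contrast $c_i$, which obeys the bound by Step~3. Convexity completes the proof.

\end{document}
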